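# Sharp limits for inferring the Hamiltonian from frequency sweeps, with application to Petrov–Galerkin operator inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrov–Galerkin operator inference for port-Hamiltonian systems uses the test basis $QV$, where $Q$ is the Hessian of the Hamiltonian and $V$ is a trial basis of rank $r$. Rettberg et al. fit an unknown $Q$ to energy samples recorded during a frequency sweep. We determine how far this step can be improved for asymptotically stable, controllable linear systems with $n$ states and $m$ inputs.

When a sweep is stretched to duration $T\to\infty$ at a fixed sampling rate, at most $(2m+1)n$ of the $n(n+1)/2$ directions of $Q$ accumulate unbounded information. For sweeps that start smoothly from rest, we bound the order of every normalized singular value of the fit and construct a sweep attaining all the bounds. For $m=1$, the best possible order of the smallest one is $T^{-\lfloor (n-1)/3\rfloor}$.

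If the dissipation matrix is positive definite and $n\ge 3m+2$, no estimator of $Q$ from a single sweep is consistent under Gaussian noise, even if it knows the state-space matrices. The same holds for the test space if $r(n-r)\ge(3m+1)n$. Two suitably superposed sweeps remove the obstruction. For freely chosen states and exact energies, the smallest sample set that determines the test space for every $Q$ has $(r+1)(2n-r)/2$ elements.

**Keywords.** Port-Hamiltonian systems, operator inference, frequency sweeps, experiment design, lower bounds.

## 1. Introduction

Operator inference (OpInf) [13] fits a reduced-order model (ROM) to projected snapshots by linear least squares. Rettberg, Nicodemus, Sharma, Kramer, Fehr, and Unger [14] extend it to Petrov–Galerkin projections. For port-Hamiltonian (pH) systems they choose the test basis $W=QV$, which in their experiments yields stable models far more often than a Galerkin projection.

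This choice needs the Hessian $Q$, which a nonintrusive method may not have. The remedy in [14, Sec. 3.2.2] is to fit $Q$ to samples of the energy. The authors note that a unique least-squares fit takes $n(n+1)/2$ independent samples, and they impose positive definiteness when fewer are available. Their training inputs are frequency sweeps. The estimated test basis loses the advantage of the exact one, and better estimation of $Q$ is left as a problem [14, Sec. 4.3].

The natural responses are a longer sweep and a better estimator. We show that both meet an obstruction in the data. A slow sweep is locally close to one sinusoid, and sinusoids satisfy quadratic differential identities. Each identity gives a perturbation of $Q$ that barely changes the recorded energy. We find a hierarchy of such perturbations and prove that it describes the best possible sweep exactly.

### 1.1. Contributions

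Throughout, the system is asymptotically stable and controllable, and it is fixed while $T\to\infty$. The first group of results concerns the conditioning of the fit.

1. *All sweeps.* For every softly started sweep (Definition 2.1) and every $k\ge1$, at least $\binom{n_{3k-1}}{2}$ normalized singular values are $O(T^{-k})$, where $n_j=n-\operatorname{rank}[B,\dots,A^{j-1}B]$. For every system, one sweep attains all these bounds simultaneously (Theorem 3.5).
2. *Logarithmic sweeps.* These obey stronger bounds. We obtain their exact orders for one input, simple poles, a soft start, and an amplitude that is constant on some interval (Theorem 3.6).

The second group concerns the test space.

3. *All estimators.* Under explicit dimension conditions, a sweep with noisy energies cannot reliably separate two valid Hamiltonians of one state-space system. With positive definite dissipation and a further condition on $r$, their test spaces stay a fixed distance apart (Theorem 3.7).
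4. *Stability.* Under a dimension condition, which for $m=1$ is $n\ge7$, positive definite matrices can match all sinusoidal steady-state energies and still give arbitrarily unstable intrusive ROMs for suitable trial spaces (Theorem 3.8).
5. *Other experiments.* Two sweeps give bounded conditioning (Theorem 3.9). With freely chosen states and exact energies, $n(n+1)/2$ improves to $(r+1)(2n-r)/2$, which is optimal for a sample set that serves every $Q$ (Theorem 3.10).

| Experiment | Order of the smallest normalized singular value |
|---|---|
| Sinusoidal steady states, $n\ge4$ | $0$ |
| Logarithmic sweep as in item 2 | $T^{-\lfloor n/4\rfloor-\lfloor (n-1)/4\rfloor}$ |
| Best softly started sweep | $T^{-\lfloor (n-1)/3\rfloor}$ |
| Two sweeps as in Theorem 3.9 | $1$ |

*Table 1. Conditioning of the energy fit for one input.*

### 1.2. Literature Review and State of the Art

#### 1.2.1. Identification of Hamiltonians

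Holicki et al. [7] treat the Hamiltonian as a quadratic output. They use its nonuniqueness to match the energy of a ROM to that of a known full model. We use the same nonuniqueness for a lower bound. El Messaoudi et al. [3] study how poorly explored state directions affect pH identification. Our obstruction occurs even when the state covariance stays well conditioned.

#### 1.2.2. Excitation of Quadratic Systems

It is classical that one tone probes a second-order Volterra kernel only at the frequency pairs $(\omega,\pm\omega)$, and that several tones reach other pairs [2]. See [4] for linear systems with quadratic output. Rank deficiency of quadratic measurements along polynomial curves appears in [12].

The closest result on modulated signals concerns the Teager–Kaiser operator $\dot\ell^2-\ell\ddot\ell$, which approximately tracks the squared product of amplitude and frequency [9]; see also [10]. This is essentially the first nontrivial case of our upper bound. The works above do not settle what a sweep reveals, since its varying frequency can make the regression matrix injective. We are not aware of earlier results giving the exponents, their multiplicities, or their optimality.

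#### 1.2.3. Tools

We use the quadratic differential forms of Willems and Trentelman [16]. The powers of $\lambda-\mu$ below correspond to Hirota's bilinear derivatives [6]. Graded rescaling of singular values is familiar from flat kernel limits [1], and the statistical argument is Le Cam's two-point method [15, Ch. 2].

### 1.3. Organization of the Manuscript

Section 2 fixes the setting. Section 3 contains the results and proofs, Section 4 applies them to a benchmark of [14], and Section 5 concludes.

### 1.4. Notation

The space $\mathcal S^n$ of real symmetric matrices carries the Frobenius norm and has dimension $d_0=n(n+1)/2$. Unit vectors are $e_p$, and $^\top$ never includes complex conjugation. The gap between two subspaces is the spectral norm of the difference of their orthogonal projectors.

Constants $C$ and those implicit in $O(\cdot)$ may depend on the system, the sweep profile, the initial state, and the sampling step, but not on $T$. The symbol $\asymp$ denotes two-sided bounds with such constants for all large $T$.

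## 2. Preliminaries

### 2.1. Port-Hamiltonian Systems and the Energy Fit

We consider
$$
\dot x=Ax+Bu,\qquad y=B^\top Qx,\qquad A=(J-R)Q, \tag{2.1}
$$
with $J=-J^\top$, $R\succeq0$, $Q\succ0$, and Hamiltonian $\frac12x^\top Qx$. We always assume that $A$ is Hurwitz, $(A,B)$ is controllable, and $B\in\mathbb R^{n\times m}$ has rank $m$.

For $V\in\mathbb R^{n\times r}$ of rank $r$, with $1\le r<n$, the test basis $QV$ gives the intrusive ROM
$$
V^\top QV\,\dot x_{\rm r}=V^\top QAV\,x_{\rm r}+V^\top QB\,u. \tag{2.2}
$$
It is stable for every $V$, because $A^\top Q+QA\preceq0$ [17]. Petrov–Galerkin OpInf returns the operators of (2.2) plus a correction [14, Thm. 3.1].

Given states $x_1,\dots,x_N$, the energy fit seeks $\tilde Q\succ0$ whose energies best match the recorded ones. Its regression operator is
$$
\mathcal E:\mathcal S^n\to\mathbb R^N,\qquad \mathcal E\Delta=\big(\tfrac12x_j^\top\Delta x_j\big)_{j=1}^N .
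$$
The *normalized singular values* are those of $N^{-1/2}\mathcal E$. We list them in increasing order, $s_1\le\dots\le s_{d_0}$.

### 2.2. Frequency Sweeps

**Definition 2.1.** Let $a\in C^\infty([0,1];\mathbb C^m)$ and $\varphi\in C^\infty([0,1];\mathbb R)$, with $\omega:=\varphi'>0$ and $\omega'>0$. The associated *sweep* of duration $T\ge1$ is
$$
u(t)=\operatorname{Re}\big(a(\tau)e^{\mathrm iT\varphi(\tau)}\big),\qquad \tau=\varepsilon t,\quad \varepsilon=1/T .
$$
Its *band* is $[\omega(0),\omega(1)]$. It is *logarithmic* if $\omega(\tau)=\omega(0)e^{\varrho\tau}$ with $\varrho>0$. It is *softly started* if $x(0)=0$ and $a$ vanishes at $0$ together with all its derivatives.

Unless stated otherwise, we fix $h>0$, put $T=Nh$, and take $x_j=x(jh)$ from the exact solution of (2.1). The next lemma makes a Nyquist condition on $h$ unnecessary.

**Lemma 2.2.** Let $w$ be continuous and $\psi$ real and smooth on $[0,1]$. If $h\psi'(\tau)\in2\pi\mathbb Z$ for only finitely many $\tau$, then
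$$
\frac1N\sum_{j=1}^Nw(j/N)e^{\mathrm iT\psi(j/N)}\longrightarrow0 .
$$

*Proof.* Split the sum into blocks of fixed length $K$. Within a block,
$$
T\psi((j+l)/N)=T\psi(j/N)+lh\psi'(j/N)+O(K^2/N).
$$
The upper limit of the modulus of the average is therefore at most
$$
\|w\|_\infty\int_0^1\Big|\frac1K\sum_{l=0}^{K-1}e^{\mathrm ilh\psi'(\tau)}\Big|\,d\tau .
$$
This tends to zero as $K\to\infty$ by dominated convergence. ∎

### 2.3. Quadratic Differential Forms

The controller canonical form [8] provides integers $\kappa_1,\dots,\kappa_m\ge1$ with sum $n$ and linear coordinates $x_{p,j}$, $0\le j<\kappa_p$, in which the state equations include
$$
\dot x_{p,j}=x_{p,j+1}\qquad(j<\kappa_p-1). \tag{2.3}
$$
Moreover,
$$
n_j:=n-\operatorname{rank}[B,AB,\dots,A^{j-1}B]=\sum_p\max\{\kappa_p-j,0\}\ge n-jm,
$$
with $n_0=n$. Put $\ell=Lx:=(x_{p,0})_{p=1}^m$, so that $x_{p,j}=\ell_p^{(j)}$ along trajectories.

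Let $F(s)=(sI-A)^{-1}B$ and $G(s)=LF(s)$. By (2.3), the coordinates of $F(s)a$ are $s^j(G(s)a)_p$. Hence $G(s)a=0$ implies $Ba=0$, and $G(\mathrm i\omega)$ is invertible for real $\omega$.

Write $x^\top\Delta x=\sum\Delta_{pj,ql}\,x_{p,j}x_{q,l}$ with symmetric coefficients. Associate with $\Delta$ the polynomial matrix
$$
\Phi(\lambda,\mu)=\Big(\sum_{j,l}\Delta_{pj,ql}\,\lambda^j\mu^l\Big)_{p,q=1}^m .
$$
This identifies $\mathcal S^n$ with the real polynomial matrices satisfying $\Phi(\mu,\lambda)^\top=\Phi(\lambda,\mu)$ whose $(p,q)$ entry has degree less than $\kappa_p$ in $\lambda$ and less than $\kappa_q$ in $\mu$.

For any polynomial matrix $\Psi=\sum\Psi_{jl}\lambda^j\mu^l$, define
$$
\Psi[f_1,f_2]=\sum_{j,l}\big(f_1^{(j)}\big)^\top\Psi_{jl}\,f_2^{(l)} .
$$
Then $x^\top\Delta x=\Phi[\ell,\ell]$, and multiplication of $\Psi$ by $\lambda+\mu$ corresponds to differentiation in $t$.

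## 3. Methodology

### 3.1. Conditioning of the Energy Fit

Set $\mathcal N_0=\mathcal S^n$ and, for $k\ge1$,
$$
\pi_k=(\lambda+\mu)^k(\lambda-\mu)^{2k-1},\qquad
\mathcal N_k=\{\Delta\in\mathcal S^n:\pi_k\text{ divides }\Phi\}.
$$
These spaces are nested. They depend on $(A,B)$ but not on the sweep.

**Lemma 3.1.** For $k\ge1$,
$$
d_k:=\dim\mathcal N_k=\binom{n_{3k-1}}2,\qquad
\dim\{\Delta\in\mathcal N_k:\Delta B=0\}\ge\binom{n_{3k}}2 .
$$
In particular, $d_0-d_1\le(2m+1)n$. Moreover, $\Delta\in\mathcal N_1$ if and only if $x^\top\Delta x=0$ for all sinusoidal steady states $x=\operatorname{Re}(F(\mathrm i\omega)a)$ with $\omega>0$ and $a\in\mathbb C^m$.

*Proof.* The polynomial $\pi_k$ is antisymmetric and has degree $3k-1$ in each variable. Thus $\Phi=\pi_k\Psi$ represents an element of $\mathcal S^n$ exactly when
$$
\Psi(\mu,\lambda)^\top=-\Psi(\lambda,\mu) \tag{3.1}
$$
and $\Psi$ obeys the degree bounds with each $\kappa_p$ lowered by $3k-1$. The coefficients of such a $\Psi$ form an arbitrary skew-symmetric matrix of size $n_{3k-1}$.

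If the bounds are lowered once more, the quadratic form does not involve the coordinates $x_{p,\kappa_p-1}$. By (2.3), all other coordinates vanish on $\operatorname{range}B$, so $\Delta B=0$. The bound on $d_0-d_1$ follows from $n_2\ge n-2m$.

For a steady state, put $g=G(\mathrm i\omega)a$, which ranges over $\mathbb C^m$. Then
$$
2x^\top\Delta x=g^\top\Phi(\mathrm i\omega,-\mathrm i\omega)\bar g+\operatorname{Re}\,g^\top\Phi(\mathrm i\omega,\mathrm i\omega)g .
$$
Replacing $g$ by $\mathrm ig$ separates the two terms. By polarization, they vanish for all $g$ and $\omega$ exactly when $\Phi(\lambda,\pm\lambda)\equiv0$. This is divisibility by $\pi_1$. ∎

For $m=1$ and $n=4$, the space $\mathcal N_1$ is spanned by $\ell\,\ell^{(3)}-\dot\ell\,\ddot\ell$. Up to sign, this is the derivative of the Teager–Kaiser operator.

#### 3.1.1. Expansion of the Energy

Call a function *regular* if it is a polynomial in $\varepsilon$ with coefficients that are smooth in the slow variables. From now on, $g(\tau)=G(\mathrm i\omega(\tau))a(\tau)$.

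**Lemma 3.2.** For every sweep and initial state, there are $\gamma>0$ and a regular function $g_\varepsilon=g+O(\varepsilon)$ such that $f(t)=g_\varepsilon(\tau)e^{\mathrm iT\varphi(\tau)}$ satisfies
$$
\big|2x^\top\Delta x-\Phi[f,\bar f]-\operatorname{Re}\Phi[f,f]\big|\le C\|\Delta\|\big(\varepsilon^{n+1}+e^{-\gamma t}\big)
$$
for all $\Delta\in\mathcal S^n$ and $t\in[0,T]$. Also,
$$
x=\operatorname{Re}\big(F(\mathrm i\omega)a\,e^{\mathrm iT\varphi}\big)+O(\varepsilon+e^{-\gamma t}).
$$
For a soft start, the terms $e^{-\gamma t}$ can be omitted.

*Proof.* Define $\xi_0=F(\mathrm i\omega)a$ and $\xi_{j+1}=-(\mathrm i\omega I-A)^{-1}\xi_j'$. For $z=e^{\mathrm iT\varphi}\sum_{j=0}^n\varepsilon^j\xi_j$, telescoping gives
$$
\dot z-Az-Bae^{\mathrm iT\varphi}=\varepsilon^{n+1}\xi_n'e^{\mathrm iT\varphi}. \tag{3.2}
$$
Since $\|e^{At}\|\le Ce^{-\gamma t}$ for some $\gamma>0$, variation of constants yields
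$$
x(t)=\operatorname{Re}z(t)+e^{At}\big(x(0)-\operatorname{Re}z(0)\big)+O(\varepsilon^{n+1}).
$$
A soft start makes every $\xi_j(0)$ zero, so the middle term vanishes in that case.

Set $f=Lz$. Each time derivative of the right-hand side of (3.2) is $O(\varepsilon^{n+1})$. Hence (2.3) gives $z_{p,j}=f_p^{(j)}+O(\varepsilon^{n+1})$. It remains to use
$$
2\Phi[\operatorname{Re}f,\operatorname{Re}f]=\Phi[f,\bar f]+\operatorname{Re}\Phi[f,f].\qquad∎
$$

We now compute the leading terms. For $\Delta\in\mathcal N_0$, put
$$
\alpha_{0,\Delta}=g^\top\Phi(\mathrm i\omega,-\mathrm i\omega)\bar g,\qquad
\beta_{0,\Delta}=g^\top\Phi(\mathrm i\omega,\mathrm i\omega)g .
$$
For $k\ge1$ and $\Phi=\pi_k\Psi$, let $\Psi^\flat(\lambda)=((\partial_\lambda-\partial_\mu)\Psi)(\lambda,\lambda)$. By (3.1), $\Psi(\lambda,\lambda)$ is skew-symmetric and $\Psi^\flat(\lambda)$ is symmetric. Put
$$
\begin{aligned}
\alpha_{k,\Delta}&=\frac{d^k}{d\tau^k}\Big[(2\mathrm i\omega)^{2k-1}g^\top\Psi(\mathrm i\omega,-\mathrm i\omega)\bar g\Big],\\
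\beta_{k,\Delta}&=\frac{(2k-1)!}{(k-1)!}(2\mathrm i\omega)^k(\mathrm i\omega')^{k-1}
\Big[2(g')^\top\Psi(\mathrm i\omega,\mathrm i\omega)g+\mathrm i\omega'\,g^\top\Psi^\flat(\mathrm i\omega)g\Big].
\end{aligned} \tag{3.3}
$$

**Lemma 3.3.** For $\Delta\in\mathcal N_k$ with $\|\Delta\|\le1$, uniformly on $[0,T]$,
$$
\Phi[f,\bar f]=\varepsilon^k\alpha_{k,\Delta}+O(\varepsilon^{k+1}),\qquad
\Phi[f,f]=\varepsilon^k\beta_{k,\Delta}\,e^{2\mathrm iT\varphi}+O(\varepsilon^{k+1}).
$$

*Proof.* On the regular amplitude of a term with phase $jT\varphi$, the derivative $d/dt$ acts as $\mathrm ij\omega+\varepsilon\partial_\tau$. This proves the case $k=0$.

Let $k\ge1$. The function $((\lambda-\mu)^{2k-1}\Psi)[f,\bar f]$ is regular, and its value at $\varepsilon=0$ is the first bracket in (3.3). The remaining factor $(\lambda+\mu)^k$ acts as $\varepsilon^k\partial_\tau^k$. This gives the first formula.

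For the second formula, it suffices by continuity to take $0<t<T$. We have $((\lambda-\mu)^{2k-1}\Psi)[f,f]=Y^{(2k-1)}(0)$, where
$$
Y(\zeta)=\sum_{j,l}f^{(j)}(t+\zeta)^\top\Psi_{jl}f^{(l)}(t-\zeta)
=b_\varepsilon(\tau,\varepsilon\zeta)\,e^{\mathrm iT(\varphi(\tau+\varepsilon\zeta)+\varphi(\tau-\varepsilon\zeta))}.
$$
The amplitude $b_\varepsilon(\tau,\sigma)$ is regular, and it is odd in $\sigma$ by (3.1). Its leading term is
$$
b_0(\tau,\sigma)=g(\tau+\sigma)^\top\Psi\big(\mathrm i\omega(\tau+\sigma),\mathrm i\omega(\tau-\sigma)\big)g(\tau-\sigma).
$$
Thus $\partial_\sigma b_0(\tau,0)$ is the second bracket in (3.3). The formal Taylor series in $\zeta$ of the amplitude and of the exponent are
$$
\varepsilon\zeta\,\partial_\sigma b_\varepsilon(\tau,0)+\sum_{j\ge1}O(\varepsilon^{2j+1})\zeta^{2j+1},
\qquad
2\mathrm iT\varphi+\mathrm i\varepsilon\omega'\zeta^2+\sum_{j\ge2}O(\varepsilon^{2j-1})\zeta^{2j}.
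$$

A contribution to the coefficient of $\zeta^{2k-1}$ in $Y$ consists of one odd term from the amplitude and some even terms from the exponent. A term $\zeta^{2j+1}$ carries at least $j+1$ factors $\varepsilon$, with equality only for $j=0$. A term $\zeta^{2j}$, $j\ge1$, carries at least $j$, with equality only for $j=1$. Every contribution therefore carries at least $k$ factors, and
$$
Y^{(2k-1)}(0)=\varepsilon^k\Big[\frac{(2k-1)!}{(k-1)!}(\mathrm i\omega')^{k-1}\partial_\sigma b_0(\tau,0)+\varepsilon\cdot(\text{regular})\Big]e^{2\mathrm iT\varphi}.
$$
Applying $d^k/dt^k$ multiplies the leading term by $(2\mathrm i\omega)^k$. ∎

Lemma 3.3 gives upper bounds on singular values. For lower bounds, we must also exclude cancellation between different levels $k$.

**Lemma 3.4.** Let $\mathcal S^n=\bigoplus_k\mathcal C_k$ be an orthogonal decomposition, and let $\Lambda_T$ be linear maps on $\mathcal S^n$ tending to the identity. Suppose that, for $\Delta\in\mathcal C_k$,
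$$
2T^kx^\top(\Lambda_T\Delta)x=\alpha_\Delta(\tau)+\operatorname{Re}\big(\beta_\Delta(\tau)e^{2\mathrm iT\varphi}\big)+O(\varepsilon\|\Delta\|),
$$
where $\alpha_\Delta$ is real, and both functions are continuous and linear in $\Delta$. Extend $\Delta\mapsto(\alpha_\Delta,\beta_\Delta)$ linearly to $\mathcal S^n$. If this extension is injective, then exactly $\dim\mathcal C_k$ normalized singular values are $\asymp T^{-k}$.

*Proof.* Let $S_T$ multiply $\mathcal C_k$ by $T^k$. Lemma 2.2 with $\psi=2\varphi$ and $\psi=4\varphi$ gives
$$
\frac{16}N\|\mathcal E\Lambda_TS_T\Delta\|^2\longrightarrow\int_0^1\Big(\alpha_\Delta^2+\tfrac12|\beta_\Delta|^2\Big)d\tau .
$$
The limit is a positive definite form on a finite-dimensional space. Hence all singular values of $N^{-1/2}\mathcal E\Lambda_TS_T$ are $\asymp1$. Those of $N^{-1/2}\mathcal E$ are then comparable to those of $S_T^{-1}$. ∎

#### 3.1.2. The Best Possible Sweep

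**Theorem 3.5.**

1. For every sweep, initial state, and $\Delta\in\mathcal N_k$,
$$
|x(t)^\top\Delta x(t)|\le C\|\Delta\|\big(T^{-k}+e^{-\gamma t}\big),\qquad 0\le t\le T. \tag{3.4}
$$
In particular, the unnormalized operator $\mathcal E$ is bounded on $\mathcal N_1$ uniformly in $T$.
2. For a soft start, (3.4) holds without $e^{-\gamma t}$, and $s_j\le CT^{-k}$ for all $j\le d_k$.
3. For every system and every band, there is a softly started sweep such that, for all $k\ge0$,
$$
s_j\asymp T^{-k}\qquad\text{whenever }d_{k+1}<j\le d_k .
$$

*Proof.* We have $\mathcal N_k=\{0\}$ for $k>n$, so (3.4) and its soft-start version follow from Lemmas 3.2 and 3.3. On $\mathcal N_1$,
$$
\|\mathcal E\Delta\|^2\le C\|\Delta\|^2\Big(NT^{-2}+\sum_{j\ge1}e^{-2\gamma jh}\Big)\le C\|\Delta\|^2 .
$$
The bound on $s_j$ in part 2 is the Courant–Fischer theorem applied to $\mathcal N_k$.

For part 3, take
$$
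\omega(\tau)=w_0+w_1(\tau+e^\tau),\qquad w_1>0,
$$
with $w_0,w_1$ matching the band. The functions $\tau$ and $e^\tau$ are algebraically independent over $\mathbb C$ on every interval. The same is therefore true of $\omega$ and $\omega'$. Also, $\omega''=\omega'-w_1$.

Choose $g\in C_c^\infty((0,1);\mathbb C^m)$ that agrees on disjoint intervals with each of the functions
$$
e_p,\qquad e_p+e_q,\qquad e_p+\mathrm ie_q,\qquad e_p+\tau e_q\qquad(p\ne q).
$$
For $m=1$ only $e_1$ occurs. Set $a=G(\mathrm i\omega)^{-1}g$.

Let $\mathcal C_k$ be the orthogonal complement of $\mathcal N_{k+1}$ in $\mathcal N_k$. We apply Lemma 3.4 with $\Lambda_T=\mathrm{id}$. Suppose that $\Delta_k\in\mathcal C_k$ satisfy
$$
\sum_k\alpha_{k,\Delta_k}=0,\qquad\sum_k\beta_{k,\Delta_k}=0. \tag{3.5}
$$
Write their polynomial matrices as $\Phi_0$ and $\pi_k\Psi_k$, $k\ge1$.

First consider an interval where $g$ is a constant vector $v$. The first equation reads $\sum_k\partial_\tau^k[P_k(\omega)]=0$, with polynomials
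$$
P_0=v^\top\Phi_0(\mathrm i\omega,-\mathrm i\omega)\bar v,\qquad
P_k=(2\mathrm i\omega)^{2k-1}v^\top\Psi_k(\mathrm i\omega,-\mathrm i\omega)\bar v .
$$
By induction, $\partial_\tau^k[P(\omega)]$ equals $P^{(k)}(\omega)(\omega')^k$ plus a polynomial in $(\omega,\omega')$ of lower degree in $\omega'$. If $K$ were the largest index with $P_K\ne0$, algebraic independence would give $P_K^{(K)}=0$. This is impossible because $\deg P_K\ge K$. Hence all $P_k$ vanish. Polarization over the chosen vectors $v$ gives
$$
\Phi_0(\lambda,-\lambda)\equiv0,\qquad\Psi_k(\lambda,-\lambda)\equiv0 .
$$

On the same intervals, the $k$th term of the second equation in (3.5) is $(\omega')^k$ times a polynomial in $\omega$. Each term must vanish separately. Since $\Phi_0(\lambda,\lambda)$ and $\Psi_k^\flat$ are symmetric, polarization shows that both are identically zero.

Finally, take an interval where $g=e_p+\tau e_q$. By skew-symmetry, $(g')^\top\Psi_k(\mathrm i\omega,\mathrm i\omega)g$ is the $(q,p)$ entry of $\Psi_k(\mathrm i\omega,\mathrm i\omega)$. Comparing powers of $\omega'$ once more gives $\Psi_k(\lambda,\lambda)\equiv0$. For $m=1$ this holds automatically.

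Thus $\pi_1$ divides $\Phi_0$, and $(\lambda+\mu)(\lambda-\mu)^2=\pi_{k+1}/\pi_k$ divides $\Psi_k$. Therefore $\Delta_k\in\mathcal C_k\cap\mathcal N_{k+1}=\{0\}$ for every $k$, which is the required injectivity. ∎

Two consequences are worth recording.

- Every softly started sweep has $s_1=O(T^{-\lfloor(n+m-2)/(3m)\rfloor})$. For $m=1$ and $n\ge4$, independent energy noise of variance $\eta^2$ gives unconstrained least squares a root-mean-square error of order at least $\eta\,T^{\lfloor(n-1)/3\rfloor-1/2}$, whenever its solution is unique. This error diverges as the record grows.
- The effect is specific to the energy fit. For $m=1$ and $a\not\equiv0$, the sample second-moment matrix of $(x,u)$ tends to $\frac12\operatorname{Re}\int_0^1vv^*\,d\tau$, where $v=(F(\mathrm i\omega)a,a)$. This is positive definite because $1$ and the entries of $F$ are linearly independent rational functions. The regression for $(A,B)$ thus has a condition number bounded in $T$.

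#### 3.1.3. Logarithmic Sweeps

The sweep just constructed has algebraically independent $\omega$ and $\omega'$. A logarithmic sweep has $\omega'=\varrho\omega$, and different levels can then cancel. Define
$$
d_k^{\log}=\tfrac12n_{2k}\big(n_{2k}+(-1)^k\big),\qquad k\ge0 .
$$

**Theorem 3.6.** For a softly started logarithmic sweep, $s_j\le CT^{-k}$ for all $j\le d_k^{\log}$.

Suppose in addition that $m=1$, the eigenvalues of $A$ are simple, and $a$ is a nonzero constant on some interval. Then
$$
s_j\asymp T^{-k}\qquad\text{whenever }d_{k+1}^{\log}<j\le d_k^{\log}.
$$
In particular, the condition number is $\asymp T^{\lfloor n/4\rfloor+\lfloor(n-1)/4\rfloor}$.

*Proof.* Let $\mathcal M_k$ consist of those $\Delta$ with $\Phi=(\lambda^2-\mu^2)^k\Psi$. As in Lemma 3.1, the coefficients of $\Psi$ form a matrix of size $n_{2k}$, symmetric for even $k$ and skew-symmetric for odd $k$. Hence $\dim\mathcal M_k=d_k^{\log}$.

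Put $\vartheta=\varrho/T$ and $(\lambda)_j=\prod_{l=0}^{j-1}(\lambda-l\vartheta)$. Define $\Lambda_T$ by
$$
\lambda^j\mu^l\mapsto(\lambda)_j(\mu)_l .
$$
This real linear map preserves symmetry and the degree bounds, and it tends to the identity.

Use $\omega$ as the independent variable and write $\partial=d/d\omega$. Then $d/dt=\vartheta\omega\partial$ and $\partial(T\varphi)=1/\vartheta$. The identity $\prod_{l<j}(\omega\partial-l)=\omega^j\partial^j$ gives
$$
(d/dt)_j\,f=\omega^j\big((\mathrm i+\vartheta\partial)^jg_\varepsilon\big)e^{\mathrm iT\varphi}.
$$
The amplitudes of $(\Lambda_T\Phi)[f,f]$ and $(\Lambda_T\Phi)[f,\bar f]$ are thus obtained from $\Phi$ by substituting
$$
\lambda=\omega(\mathrm i+\vartheta\partial_1),\qquad\mu=\omega(\pm\mathrm i+\vartheta\partial_2),
$$
respectively. Here $\partial_1,\partial_2$ act on the two amplitude factors, and the prefactor $\omega$ is not differentiated. Under this substitution,
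$$
\lambda^2-\mu^2=2\mathrm i\vartheta\omega^2(\partial_1\mp\partial_2)+O(\vartheta^2).
$$
By Lemma 3.2, $x^\top(\Lambda_T\Delta)x=O(T^{-k}\|\Delta\|)$ on $\mathcal M_k$. This proves the upper bounds.

Now make the additional assumptions. Let $\mathcal C_k$ be the orthogonal complement of $\mathcal M_{k+1}$ in $\mathcal M_k$, and take $\Delta_k\in\mathcal C_k$ with quotients $\Psi_k$. The functions in Lemma 3.4 for $\sum_k\Delta_k$ are
$$
\alpha=\sum_kP_k^-\,\partial^k|g|^2,\qquad
\beta=\sum_kP_k^+\,D_k,
$$
where
$$
P_k^\pm(\omega)=(2\mathrm i\varrho\omega^2)^k\Psi_k(\mathrm i\omega,\pm\mathrm i\omega),\qquad
D_k=\partial_\sigma^k\big[g(\omega+\sigma)g(\omega-\sigma)\big]_{\sigma=0}.
$$
All $P_k^\pm$ have degree at most $2n-2$. For odd $k$, antisymmetry gives $P_k^+=0$.

Where $a$ is constant, $g$ is a nonzero multiple of $1/\det(\mathrm i\omega I-A)$. If $\alpha=\beta=0$, we therefore obtain two identities between rational functions of $\omega$. The function $g$ has $n$ simple poles in the upper half-plane, and $|g|^2$ extends to a rational function with $2n$ simple poles.

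At each of these $2n$ poles, $\partial^k|g|^2$ has a pole of order exactly $k+1$. The nonzero $P_k^-$ of largest index would have to vanish at all of them, contradicting its degree. Hence every $P_k^-$ is zero.

At a pole $\omega_*$ of $g$ with residue $c$, the leading part of $g(\omega+\sigma)g(\omega-\sigma)$ is $c^2/((\omega-\omega_*)^2-\sigma^2)$. For even $k$, the function $D_k$ thus has a pole of order exactly $k+2$. Only even indices occur, so the nonzero $P_k^+$ of largest index would need a double zero at each of the $n$ poles. This again contradicts its degree.

We conclude that $\Psi_k(\lambda,\pm\lambda)\equiv0$. Thus $\Delta_k\in\mathcal C_k\cap\mathcal M_{k+1}=\{0\}$, and Lemma 3.4 applies.

Finally, $d_k^{\log}>0$ means $n\ge2k+1$ for even $k$ and $n\ge2k+2$ for odd $k$. The largest such $k$ is $\lfloor n/4\rfloor+\lfloor(n-1)/4\rfloor$. ∎

### 3.2. Consequences for the Test Space

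#### 3.2.1. A Lower Bound for All Estimators

An estimator might try to recover the missing directions from passivity or from the state and output data. To exclude this, we compare Hamiltonians of the same state-space system.

Call $\tilde Q\succ0$ *admissible* if
$$
A^\top\tilde Q+\tilde QA\preceq0,\qquad\tilde QB=QB.
$$
Splitting $A\tilde Q^{-1}$ into its skew-symmetric and symmetric parts then gives a representation (2.1) with Hessian $\tilde Q$; cf. [7]. All states, derivatives, and outputs are unchanged.

Assume that each energy sample has independent Gaussian noise with mean zero and variance $\eta^2>0$. All other data, and the state-space matrices, may be known exactly. Put
$$
c_k=d_0-\binom{n_{3k}}2<(3km+1)n .
$$

**Theorem 3.7.** Let $k\ge1$ and assume $\binom{\operatorname{rank}R+1}2>c_k$. This holds, for instance, if $R\succ0$ and $n\ge3km+2$. Then there is an admissible $\tilde Q\ne Q$ such that, for every sweep, every rule deciding between $Q$ and $\tilde Q$ errs under one of the two hypotheses with probability at least

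1. a constant $p_0>0$ independent of $T$, for the samples $x(jh)$ and any fixed initial state;
2. $\frac12-C\sqrt N/(\eta T^k)$, for a soft start and any $N$ prescribed sampling times in $[0,T]$, with repetitions allowed.

If $R\succ0$ and $r(n-r)>c_k$, there is $\delta>0$ such that, for every trial basis $V$ of rank $r$, the matrix $\tilde Q$ can be chosen with
$$
\operatorname{gap}(\operatorname{range}QV,\operatorname{range}\tilde QV)\ge\delta .
$$
The constants $p_0$ and $C$ are independent of $V$.

*Proof.* Let $\mathcal Z$ be the space of $\Delta\in\mathcal N_k$ satisfying
$$
\Delta B=0,\qquad\operatorname{range}(A^\top\Delta+\Delta A)\subseteq\operatorname{range}(QRQ).
$$
The Lyapunov operator is bijective on $\mathcal S^n$. The range condition alone therefore defines a space of dimension $\binom{\operatorname{rank}R+1}2$. By Lemma 3.1,
$$
\dim\mathcal Z\ge\binom{\operatorname{rank}R+1}2-c_k>0 .
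$$
The matrix $A^\top Q+QA=-2QRQ$ is negative definite on its range. Hence $Q+\Delta$ is admissible for every $\Delta$ in a sufficiently small closed ball $\mathcal B\subset\mathcal Z$ about $0$.

Take $\tilde Q=Q+\Delta$ with $0\ne\Delta\in\mathcal B$. The two observation laws are Gaussian with covariance $\eta^2I$, and their means differ by $\mathcal E\Delta$. By the Neyman–Pearson lemma, the average error probability of any rule is at least
$$
\mathbb P\Big(Z>\frac{\|\mathcal E\Delta\|}{2\eta}\Big)\ge\frac12-\frac{\|\mathcal E\Delta\|}{2\sqrt{2\pi}\,\eta},
$$
where $Z$ is standard normal. Uniformly on $\mathcal B$, Theorem 3.5 gives $\|\mathcal E\Delta\|\le C$ in case 1 and $\|\mathcal E\Delta\|\le C\sqrt N\,T^{-k}$ in case 2. This proves both probability bounds.

For the last claim, let $\mathcal V=\operatorname{range}V$. The test spaces of $Q$ and $Q+\Delta$ agree exactly when
$$
w^\top\Delta v=0\qquad\text{for all }v\in\mathcal V,\ w\in(Q\mathcal V)^\perp. \tag{3.6}
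$$
The two subspaces in (3.6) are complementary, so these are $r(n-r)$ independent conditions. If $R\succ0$, then $\mathcal Z$ has codimension at most $c_k<r(n-r)$. Some $\Delta\in\mathcal B$ therefore violates (3.6).

The maximum of the gap over $\mathcal B$ is thus a positive continuous function of $\mathcal V$. Its minimum $\delta$ on the compact Grassmannian is positive. ∎

An estimate of the test space with error below $\delta/2$ would decide between the two hypotheses. Thus no estimator is consistent for all admissible Hessians along a single sweep. Repeating a softly started sweep requires at least a constant multiple of $\eta^2T^{2k}$ samples to reach that accuracy with probability $3/4$.

Since the constants are uniform in $V$, these lower bounds also hold, in the worst case over admissible Hessians, for the proper orthogonal decomposition basis computed from the same run.

#### 3.2.2. Loss of Stability

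The fit in [14] imposes positive definiteness but not admissibility. This leaves enough freedom to destroy the stability of (2.2).

**Theorem 3.8.** Let $k\ge1$ and $d_k>mn$; for $m=k=1$ this means $n\ge7$. For every $M>0$, there is $\tilde Q\succ0$ with the following properties.

1. Its energies equal those of $Q$ on every sinusoidal steady state. Along a softly started sweep they differ by at most $CT^{-k}$, with $C$ independent of $M$.
2. For every $1\le r<n$, there is a trial basis of rank $r$ for which (2.2), formed with $\tilde Q$, has a real pole larger than $M$.

*Proof.* By controllability, every complex eigenspace of $A$ has dimension at most $m$. Requiring $v^*\Delta v=0$ on an eigenspace of dimension $j$ imposes at most $j^2\le mj$ real linear conditions. All eigenspaces together impose at most $mn$ conditions. Hence some $0\ne\Delta\in\mathcal N_k$ satisfies them all.

Choose the sign of $\Delta$ so that it has a negative eigenvalue. Let $\sigma_*>0$ be the first value at which $Q_\sigma=Q+\sigma\Delta$ is singular. By Lemma 3.1 and Theorem 3.5, part 1 holds uniformly for $0\le\sigma<\sigma_*$.

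Suppose that $A^\top Q_\sigma+Q_\sigma A\preceq2MQ_\sigma$ for all these $\sigma$. Then
$$
H:=2MQ_{\sigma_*}-A^\top Q_{\sigma_*}-Q_{\sigma_*}A\succeq0 .
$$
For $v\in\ker Q_{\sigma_*}$ we have $v^\top Hv=0$, and hence $0=Hv=-Q_{\sigma_*}Av$. The kernel is therefore $A$-invariant, so its complexification contains an eigenvector $v$. But $v^*Q_{\sigma_*}v=v^*Qv>0$, a contradiction.

Thus some $\tilde Q=Q_\sigma\succ0$ and some real $v$ satisfy
$$
\theta:=\frac{v^\top\tilde QAv}{v^\top\tilde Qv}>M.
$$
The vector $w=Av-\theta v$ is $\tilde Q$-orthogonal to $v$. Choose $V$ of rank $r$ with $v\in\operatorname{range}V\subseteq(\tilde Qw)^\perp$. Then $V^\top\tilde Q(A-\theta I)v=0$, so $\theta$ is a pole of the ROM, in the sense of an eigenvalue of its pencil. ∎

Theorem 3.8 concerns the intrusive ROM, whose stability motivates the test basis. It does not assert instability for a prescribed trial space or for the inferred ROM.

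### 3.3. Improved Experiments

#### 3.3.1. Two Sweeps

The classical use of two tones [2] has a swept version that works in every state dimension.

**Theorem 3.9.** Let $u$ be the sum of two sweeps $(a_1,\varphi_1)$ and $(a_2,\varphi_2)$. Assume that $\omega_1$ is affine, that the second sweep is logarithmic, and that $(a_1,a_2)$ equals each pair $(e_p,e_q)$ on some interval. Then, for every system (2.1) and every initial state, all normalized singular values are $\asymp1$. In particular, least squares recovers $Q$ with mean-square error $\asymp\eta^2/N$.

*Proof.* By Lemma 3.2 and linearity, $x^\top\Delta x$ is, up to $O(\|\Delta\|(\varepsilon+e^{-\gamma t}))$, a sum of terms with smooth amplitudes and phases $T\psi$, where
$$
\psi\in\{0,\ \pm2\varphi_1,\ \pm2\varphi_2,\ \pm\varphi_1\pm\varphi_2\}.
$$
Every nontrivial integer combination of $\omega_1,\omega_2$ is analytic and nonconstant. By Lemma 2.2, the sample mean of $(x^\top\Delta x)^2$ converges to the sum of the squared $L^2$ norms of the amplitudes.

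The amplitude belonging to $\varphi_1+\varphi_2$ is
$$
\tfrac12a_1^\top F(\mathrm i\omega_1)^\top\Delta F(\mathrm i\omega_2)a_2 .
$$
If the limit is zero, each entry of $F(\lambda)^\top\Delta F(\mu)$ vanishes on an arc of $(\mathrm i\omega_1,\mathrm i\omega_2)$. Since $\omega_1,\omega_2$ are algebraically independent, this rational matrix vanishes identically. Expansion at infinity gives $(A^jB)^\top\Delta A^lB=0$ for all $j,l$. Controllability yields $\Delta=0$, so the limiting form is positive definite.

The mean-square error of least squares is $\eta^2N^{-1}\sum_js_j^{-2}$. ∎

Uniformly bounded inputs give bounded states, so none can achieve a larger order for the normalized singular values.

#### 3.3.2. The Exact Number of Samples

Suppose now that $V$ is known, the energies are exact, and the states may be chosen freely. Say that $x_1,\dots,x_N$ *determine the test space at $Q$* if every $\tilde Q\succ0$ with the same energies satisfies $\operatorname{range}\tilde QV=\operatorname{range}QV$. This is uniqueness of the test space among the minimizers of the fit in [14].

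**Theorem 3.10.** Let $1\le r<n$. States that determine the test space at even one $Q\succ0$ must number at least $(r+1)(n-r)$. The smallest set that determines it at every $Q\succ0$ has exactly $(r+1)(2n-r)/2$ elements.

*Proof.* Put $\mathcal V=\operatorname{range}V$ and $\mathcal X=\operatorname{span}\{x_jx_j^\top\}$. Since $Q+\Delta\succ0$ for small $\Delta$, determination at $Q$ means that every $\Delta\in\mathcal X^\perp$ satisfies (3.6). Equivalently,
$$
\mathcal X\supseteq\mathcal L_Q:=\operatorname{span}\{vw^\top+wv^\top:v\in\mathcal V,\ w\in(Q\mathcal V)^\perp\},
$$
where $\dim\mathcal L_Q=r(n-r)$. The matrices in $\mathcal L_Q$ have no common nonzero null vector. Hence the $x_j$ span $\mathbb R^n$.

Let $\Pi$ be a projector with kernel $\mathcal V$. The map $X\mapsto\Pi X\Pi^\top$ annihilates $\mathcal L_Q$. Its image on $\mathcal X$ has dimension at least $n-r$, because $n-r$ of the vectors $\Pi x_j$ are linearly independent. Thus
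$$
N\ge\dim\mathcal X\ge r(n-r)+(n-r).
$$

Every $w\notin\mathcal V$ lies in $(Q\mathcal V)^\perp$ for some $Q\succ0$. Determination at every $Q$ therefore forces $\mathcal X$ to contain $vw^\top+wv^\top$ for all $v\in\mathcal V$ and $w\in\mathbb R^n$. These matrices span a space of dimension $r(n-r)+r(r+1)/2$, which the same map annihilates. Adding $n-r$ gives the second lower bound.

To attain it, extend a basis $v_1,\dots,v_r$ of $\mathcal V$ by $w_1,\dots,w_{n-r}$ to a basis of $\mathbb R^n$. Sample the states
$$
v_j,\qquad v_j+v_{j'}\ (j<j'),\qquad w_l,\qquad v_j+w_l .
$$
There are $(r+1)(2n-r)/2$ of them, and polarization recovers $QV$. ∎

## 4. A Benchmark Example

The mass-spring-damper chain of [5], as used in [14], has $n=100$, $m=2$, and $\operatorname{rank}R=50$. It is anchored, damped at every mass, and controllable from the force on its first mass. We use only $n_j\ge100-2j$, and no numerical computation is involved.

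The run in [14, Sec. 4.3] samples an interval of length $200$ with step $1.5$, so it has at most $134$ energy values. Theorem 3.10 requires $(r+1)(100-r)\ge198$ for $1\le r\le98$. At every reported order, the positive definite fit therefore has exact minimizers with different test spaces.

Stretching the sweep does not repair the estimation of $Q$.

- Of the $5050$ directions of $Q$, at least $\binom{96}2=4560$ receive only bounded information as $T\to\infty$.
- Every softly started sweep has $s_1=O(T^{-16})$.
- We have $c_2\le5050-\binom{88}2=1222<1275=\binom{51}2$, so Theorem 3.7 applies with $k=2$. The physical Hamiltonian has an admissible competitor that no single sweep separates from it with vanishing error probability. Repeated softly started sweeps need at least a constant multiple of $\eta^2T^4$ samples.

These three statements are asymptotic, with system-dependent constants. They do not quantify the error of the finite run in [14].

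## 5. Conclusions

For stable, controllable linear systems, the conditioning of the energy fit under the best softly started sweep is determined by divisibility by $(\lambda+\mu)^k(\lambda-\mu)^{2k-1}$. Logarithmic sweeps lose further information. Under the dimension conditions of Theorem 3.7, the obstruction persists for every estimator, even with exact knowledge of the dynamics. Recovering the physical Hamiltonian from noisy energies then requires a different experiment, and one additional simultaneous sweep suffices.

These bounds leave room for stabilizing test spaces that do not approximate the physical one, such as those built from another solution of the Lyapunov inequality or obtained by optimization [11]. The exact exponents of the linear sweep are not determined here, although the upper bounds of Theorem 3.5 apply to it.
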